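\documentclass[12pt,a4paper]{article}
\usepackage[textwidth=16cm,textheight=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[section]{algorithm}
\setlist[enumerate]{leftmargin=*,label=\normalfont{(\alph*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Deterministic Derivative-Free Optimization\\ with Self-Organizing Subspaces}
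\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivative-free subspace framework of Zhang [arXiv:2501.04536] finds an $\epsilon$-stationary point of a function of $n$ variables with an $L$-Lipschitz gradient in $\OO(nL\Delta\epsilon^{-2})$ evaluations, where $\Delta$ is the initial optimality gap. We give a deterministic subspace algorithm that needs
\[
\OO\Big(n+n\min\big\{L\Delta\epsilon^{-2},\,\sqrt{\tau\Delta}\,\epsilon^{-1}\big\}+\tau\Delta\epsilon^{-2}\Big)
\]
evaluations whenever the curvature is bounded from above by an unknown positive semidefinite matrix of norm at most $L$ and trace at most $\tau$. Taking $\tau=nL$ recovers Zhang's bound, but for a given $\tau$ the dimension multiplies only $\epsilon^{-1}$. The curvature need not be bounded from below, and the function need not be differentiable. We also prove that the bound is optimal for deterministic algorithms, up to an absolute constant, as soon as $n$ exceeds a multiple of $\log(\tau\Delta\epsilon^{-2})$.
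\end{abstract}

\section{Introduction}

We study deterministic algorithms that use only exact function values to solve
\[
\min\{f(x):x\in\RR^n\},
\]
where $f$ may be nonconvex. The following assumption is in force throughout.

\begin{assumption}\label{asm:f}
The function $f:\RR^n\to\RR$ has a finite infimum $f_*$, and there is a symmetric positive semidefinite matrix $H$ such that $f(x)-\frac12x^\top Hx$ is concave.
\end{assumption}

We call $H$ a \emph{majorant} of $f$. It is not known to the algorithm. For a twice differentiable function, the concavity means that $\nabla^2f\preceq H$ everywhere. If $\nabla f$ is $L$-Lipschitz, then $LI$ is a majorant, but there may be others of much smaller trace.

Let $\partial f(x)$ be the set of vectors $g$ such that
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\ip{g}{y-x}+\tfrac12(y-x)^\top H(y-x)\quad\text{for all }y\in\RR^n.
\end{equation}
This is the superdifferential of $f$ at $x$. It is nonempty, compact, and independent of the choice of majorant. We measure stationarity by
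\[
|\partial f|(x)=\max\{\|g\|:g\in\partial f(x)\},
\]
which equals $\|\nabla f(x)\|$ wherever $f$ is differentiable. The starting point is $x_0$, and $\Delta$ denotes any upper bound on $f(x_0)-f_*$. Norms are Euclidean or spectral, and $\OO(\cdot)$ hides only absolute constants.

For functions with an $L$-Lipschitz gradient, Zhang~\cite{Zhang} obtains the evaluation complexity $\OO(nL\Delta\epsilon^{-2})$ for a derivative-free subspace framework. His analysis rests on one approximate gradient step per iteration and gains nothing from the subspace. We show that exploring the subspace does improve the worst case. The coefficient $nL$ of $\Delta\epsilon^{-2}$ can be replaced by $\tr H$, under Assumption~\ref{asm:f} alone and without randomization, at the price of a term of order $\epsilon^{-1}$ (Theorem~\ref{thm:main}). The resulting bound is optimal (Theorem~\ref{thm:lower}).

\section{A framework with growing subspaces}\label{sec:frame}

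Given $s>0$, we call a unit vector $d$ an \emph{$s$-descent direction} at $y$ if $\ip gd\le-s$ for some $g\in\partial f(y)$. In that case, \eqref{eq:upper} gives
\begin{equation}\label{eq:ray}
f(y+td)\le f(y)-st+\tfrac12t^2\,d^\top Hd\quad\text{for all }t\ge0.
\end{equation}
Algorithm~\ref{alg:outer} is an iterated-subspace method in the manner of Conn et al.~\cite{Conn} and Zhang~\cite{Zhang}. It keeps every direction it has discovered and requires the next one to be orthogonal to them.

\begin{algorithm}[htbp]
\caption{Optimization with growing subspaces}\label{alg:outer}
Input: $f$, $x_0\in\RR^n$, $s>0$, $\tau>0$. Set $\SS_0=\{0\}$ and repeat for $k=0,1,2,\dots$
\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item Find $y_k$ with $f(y_k)\le f(x_k)$, typically by exploring $x_k+\SS_k$.
\item Either stop, or find an $s$-descent direction $d_k\in\SS_k^\perp$ at $y_k$.
\item Set $t=s/\tau$. While $f(y_k+2td_k)\le f(y_k)-st$, double $t$.\\
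Set $x_{k+1}=y_k+td_k$ and $\SS_{k+1}=\SS_k+\Span\{d_k\}$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:outer}
If $\tr H\le\tau$, then the number $K$ of completed iterations of Algorithm~\ref{alg:outer} satisfies
\[
K\le\min\big\{n,\ 4\|H\|\Delta/s^2,\ 2\sqrt{\tau\Delta}/s\big\}.
\]
Step~3 of iteration $k$ uses at most $4\tau[f(y_k)-f(x_{k+1})]/s^2$ evaluations.
\end{proposition}

\begin{proof}
Let $a_k=d_k^\top Hd_k\le\tau$. Since $f$ is bounded below, \eqref{eq:ray} shows that $a_k>0$. The inequality $f(y_k+td_k)\le f(y_k)-st/2$ holds for $0\le t\le s/a_k$, hence for the initial $t$, and it fails for all large $t$. Thus Step~3 ends with some $t=2^is/\tau$ such that the inequality holds at $t$ and fails at $2t$. Therefore
\[
f(y_k)-f(x_{k+1})\ge st/2\ge s^2/(4a_k).
\]
The step uses at most $i+2\le2^{i+1}=2t\tau/s$ evaluations, which proves the second claim.

The directions $d_k$ are orthonormal, so $K\le n$ and $\sum_ka_k\le\tau$. Summing the decreases, and using either $a_k\le\|H\|$ or the Cauchy--Schwarz inequality, we get, when $K\ge1$,
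\[
\frac{4\Delta}{s^2}\ge\sum_{k<K}\frac1{a_k}\ge\max\Big\{\frac K{\|H\|},\ \frac{K^2}\tau\Big\}.\qedhere
\]
\end{proof}

With $s$ proportional to $\epsilon$, the full space thus has to be examined only $\OO(1+\sqrt{\tau\Delta}/\epsilon)$ times. Two difficulties remain.
\begin{enumerate}
\item Finite differences need not approximate any element of $\partial f$, because $f$ may have a kink at every point that we sample.
\item Step~1 must be cheap. For finite-difference gradient descent in $\SS_k$, the usual bound is $\OO(K\|H\|\Delta\epsilon^{-2})$ in total, which is again $\OO(n\|H\|\Delta\epsilon^{-2})$ at high accuracy.
\end{enumerate}
Section~\ref{sec:dfo} resolves both.

\section{A self-organizing subspace algorithm for derivative-free optimization}\label{sec:dfo}

The algorithm obtains its directions from the following routine, which we construct in Subsection~\ref{ssec:sweep}.

\begin{definition}\label{def:sweep}
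A \emph{sweep} receives a point $x$ with its value, an orthogonal decomposition $\RR^n=\BB_0\oplus\dots\oplus\BB_p$ into nonzero blocks, and thresholds $s_0,\dots,s_p>0$. It returns a point $y$ with its value $f(y)\le f(x)$, together with one of the following.
\begin{enumerate}
\item An index $j$ and an $s_j$-descent direction $d\in\BB_j$ at $y$, found with at most $3\sum_{i\le j}\dim\BB_i$ evaluations.
\item A certificate that $|\partial f|(y)\le6(s_0^2+\dots+s_p^2)^{1/2}$, found with at most $3n$ evaluations.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:main} maintains an \emph{ordered} orthonormal basis $q_1,\dots,q_k$ of $\SS_k$ and splits it into the blocks
\begin{equation}\label{eq:blocks}
\BB_j=\Span\{q_i:2^j\le i<2^{j+1},\ i\le k\},\qquad 1\le2^j\le k.
\end{equation}
To \emph{promote} a unit vector $v\in\BB_j$, let $a=\lceil2^{j-1}\rceil$ and $b=\min\{2^{j+1}-1,k\}$. Apply the Gram--Schmidt process to $v,q_a,\dots,q_b$, discard the one vector that becomes zero, and use the result as the new $q_a,\dots,q_b$. This changes only the basis of $\BB_{j-1}\oplus\BB_j$, where $\BB_{-1}=\{0\}$.

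\begin{algorithm}[htbp]
\caption{Derivative-free optimization with self-organizing subspaces}\label{alg:main}
Input: $f$, $x_0\in\RR^n$, $\epsilon>0$, $\tau>0$. Set $s=\epsilon/9$, $\gamma=s^2/(64\tau)$, $x=x_0$, and $k=0$.
\begin{enumerate}[label=\arabic*.,itemsep=1pt]
\item \emph{Reset.} Form the blocks~\eqref{eq:blocks}, set $s_j=s\sqrt{2^j/(4k)}$ for each of them, and erase all marks.
\item \emph{Sweep.} Sweep from $x$ through these blocks, followed by $\SS_k^\perp$ with threshold $s$ if $k<n$. Replace $x$ by the returned point. If the sweep gives a certificate, stop and output $x$. Otherwise let $d$ be the returned direction.
\item \emph{Expansion.} If $d\in\SS_k^\perp$, update $x$ by the line search in Step~3 of Algorithm~\ref{alg:outer}, set $q_{k+1}=d$, increase $k$ by one, and go to Step~1.
\item \emph{Trial.} Now $d\in\BB_j$ for some $j$. Let $t=2^{j+1}\gamma/s_j$. If $f(x+td)\le f(x)-2^j\gamma$, accept the trial and replace $x$ by $x+td$. Otherwise reject it, mark $j$, set $v_j=d$, and multiply $s_j$ by $\sqrt2$. If $\sum_{2^j\le k}s_j^2\le s^2$, go to Step~2.
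\item \emph{Reordering.} Split the marked indices into even and odd ones, and let $\mathcal J$ be a class with the larger sum of $s_j^2$. Promote $v_j$ for every $j\in\mathcal J$, and go to Step~1.
\end{enumerate}
\end{algorithm}

The \textbf{key idea} is to demand a decrease proportional to the number of evaluations spent on finding the direction. An accepted trial then pays for itself. A rejected trial exposes a direction of large curvature, which is moved toward the front of the basis, where it is cheaper to examine. Rebuilding a search basis around a new leading direction goes back to Rosenbrock~\cite{Rosenbrock}. Our accounting is inspired by the analysis of self-organizing lists by Sleator and Tarjan~\cite{ST}.

\subsection{Worst-case numbers of expansions and reorderings}

Suppose that $\tr H\le\tau$. Algorithm~\ref{alg:main} is an instance of Algorithm~\ref{alg:outer}, because $f$ does not increase and $\SS_k$ does not change between two expansions. Hence Proposition~\ref{prop:outer} bounds the number $K$ of expansions. To count the reorderings, we use the potential
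\[
\Phi=\sum_{i=1}^k i\,q_i^\top Hq_i\ \ge\ 0.
\]
For a subspace $V$, let $\tr_V H$ be the sum of $q^\top Hq$ over an orthonormal basis of $V$. This quantity is nonnegative and additive over orthogonal sums.

\begin{lemma}\label{lem:promote}
Promoting $v\in\BB_j$ changes the potential from $\Phi$ to $\Phi'$, where
\[
\Phi'-\Phi\le\tr_{\BB_{j-1}\oplus\BB_j}H-2^{j-1}v^\top Hv.
\]
\end{lemma}

\begin{proof}
For $a\le i\le b$, let $V_i$ and $V_i'$ be the spans of $q_a,\dots,q_i$ before and after the promotion, and let $V_{a-1}=\{0\}$. We have $V_b=V_b'=\BB_{j-1}\oplus\BB_j$ and
\[
\sum_{i=a}^b i\,q_i^\top Hq_i=(b+1)\tr_{V_b}H-\sum_{i=a}^b\tr_{V_i}H.
\]
The same identity holds for the new basis, so $\Phi'-\Phi=\sum_{i=a}^b(\tr_{V_i}H-\tr_{V_i'}H)$.

By construction, $V_i'$ contains both $v$ and $V_{i-1}$. Hence $\tr_{V_i'}H\ge\tr_{V_{i-1}}H$. If $i\le2^j$, then $v\perp V_{i-1}$, and we may add $v^\top Hv$ to the right-hand side. There are $2^j-a+1\ge2^{j-1}$ such indices. Substituting these bounds gives a telescoping sum and proves the lemma.
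\end{proof}

\begin{proposition}\label{prop:reorder}
If $\tr H\le\tau$, then Algorithm~\ref{alg:main} performs at most $K$ reorderings.
\end{proposition}

\begin{proof}
In a trial we have $s_jt=2^{j+1}\gamma$. If the trial is rejected, then \eqref{eq:ray} gives $\frac12t^2d^\top Hd>2^j\gamma$, that is, $d^\top Hd>s_j^2/(2^{j+1}\gamma)$. The algorithm then doubles $s_j^2$. Consequently, with the current thresholds,
\begin{equation}\label{eq:marked}
2^{j-1}v_j^\top Hv_j>\frac{s_j^2}{8\gamma}\quad\text{for every marked }j.
\end{equation}
The sum of the $s_j^2$ is at most $s^2/2$ after a reset and exceeds $s^2$ at a reordering. Unmarked thresholds have not changed in between. Thus the marked indices contribute more than $s^2/2$, and those in $\mathcal J$ contribute more than $s^2/4$.

The spaces $\BB_{j-1}\oplus\BB_j$ with $j\in\mathcal J$ are mutually orthogonal, so the promotions do not interfere with one another. By Lemma~\ref{lem:promote} and \eqref{eq:marked}, a reordering changes $\Phi$ by at most
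\[
\tr H-\frac{s^2}{32\gamma}\le\tau-2\tau=-\tau.
\]
Initially $\Phi=0$. An expansion along $d$ raises $\Phi$ by at most $K\,d^\top Hd$. The expansion directions are orthonormal, so these increases total at most $K\tau$. Since $\Phi\ge0$, there are at most $K$ reorderings.
\end{proof}

\subsection{Sweeping without using derivatives}\label{ssec:sweep}

How can a sweep be implemented? Write $m_j=\dim\BB_j$. If $\nabla f$ has a known Lipschitz constant $L$, ordinary differences suffice. Forward differences along an orthonormal basis of $\BB_j$, with step $s_j/(L\sqrt{m_j})$, give a vector $\hat g_j\in\BB_j$ within $s_j/2$ of the projection of $\nabla f(x)$ onto $\BB_j$. Take $y=x$, and return $-\hat g_j/\|\hat g_j\|$ at the first block with $\|\hat g_j\|\ge2s_j$. If there is no such block, then each projection has norm at most $\frac52s_j$, which gives the certificate. In Algorithm~\ref{alg:main}, these difference steps are never shorter than $\epsilon/(18L\sqrt n)$.

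Under Assumption~\ref{asm:f} alone, we instead walk downhill along each basis vector and use the number of steps as an estimate of the slope. The step lengths decrease quickly from one vector to the next, as in Nesterov's lexicographic differentiation~\cite{Nesterov}, so that later moves do not spoil earlier estimates.

Let $q_1,\dots,q_n$ list orthonormal bases of $\BB_0,\dots,\BB_p$ in this order, and let $I_j$ be the set of indices belonging to $\BB_j$. Define
\[
\theta_i=\frac{2s_j}{\sqrt{m_j}}\quad(i\in I_j),\qquad h_i=\frac{\min_r\theta_r}{\tau\,(4n^2)^{i}}.
\]
Start with $y=x$ and counters $\ell_1=\dots=\ell_n=0$. For $i=1,\dots,n$, with $j$ such that $i\in I_j$, do the following.
\begin{enumerate}
\item Evaluate $f(y\pm h_iq_i)$. Change the sign of $q_i$ if necessary, so that $f(y+h_iq_i)\le f(y-h_iq_i)$.
\item While $f(y+h_iq_i)<f(y)-(\ell_i+1)\theta_ih_i$, move $y$ to $y+h_iq_i$ and increase $\ell_i$ by one. Interrupt the whole procedure as soon as $\sum_{r\in I_j}\ell_r^2\ge m_j$.
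\end{enumerate}
Let $y^i$ be the point at which the work on index $i$ ends, let $y$ be the final point, and set $w_i=(y-y^i)/h_i$. If the procedure is interrupted in block $j$, return $y$, $j$, and
\[
d=\frac z{\|z\|},\qquad\text{where}\quad z=\sum_{i\in I_j,\ \ell_i\ge1}\ell_i(q_i+w_i).
\]
Otherwise return $y$ with a certificate.

\begin{proposition}\label{prop:sweep}
If $\|H\|\le\tau$, then this procedure is a sweep.
\end{proposition}

\begin{proof}
Every move lowers $f$. Block $j$ contains at most $m_j$ moves, since each of them increases $\sum_{r\in I_j}\ell_r^2$ by at least one. The procedure needs two evaluations per index and at most one more per move, so it meets the required costs.

There are at most $n$ moves in total, whence $\|w_i\|\le1/(4n)$. Let $g\in\partial f(y)$. Apply \eqref{eq:upper} at $y$, and use $f(y)\le f(y^i)$, $\|\pm q_i-w_i\|^2\le2$, and $\tau h_i\le\theta_i/4$. For every visited index $i$, this yields
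\begin{equation}\label{eq:quot}
\frac{f(y^i\pm h_iq_i)-f(y^i)}{h_i}\le\ip g{\pm q_i-w_i}+\frac{\theta_i}4.
\end{equation}

(a) Suppose that the procedure is interrupted in block $j$. Let $\ell=(\ell_i)_{i\in I_j}$ and $\theta=2s_j/\sqrt{m_j}$. If $i\in I_j$ and $\ell_i\ge1$, the last move along $q_i$ lowered $f$ by more than $\ell_i\theta h_i$. Taking the minus sign in \eqref{eq:quot}, we get $\ip g{q_i+w_i}\le-\frac34\ell_i\theta$. Therefore $\ip gz\le-\frac34\theta\|\ell\|^2$.

No move was made in a later block, so $z\in\BB_j$. The bound on the $w_i$ gives $\frac34\|\ell\|\le\|z\|\le\frac54\|\ell\|$. Since $\|\ell\|\ge\sqrt{m_j}$, we conclude that $\ip gd\le-\frac35\theta\sqrt{m_j}\le-s_j$.

(b) Suppose that there is no interruption. Then the left-hand side of \eqref{eq:quot} is at least $-(\ell_i+1)\theta_i$ for both signs. For the plus sign, this is why the loop ended. For the minus sign, the left-hand side is positive if $\ell_i\ge1$, and the bound follows from the choice of the sign of $q_i$ if $\ell_i=0$. Hence
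\[
|\ip g{q_i}|\le\big(\ell_i+\tfrac54\big)\theta_i+\frac{\|g\|}{4n}.
\]
In each block $\sum_{i\in I_j}\ell_i^2<m_j$, so the vector $((\ell_i+\frac54)\theta_i)_{i\in I_j}$ has norm at most $\frac92s_j$. Thus $\|g\|\le\frac92(\sum_js_j^2)^{1/2}+\frac14\|g\|$, which proves the certificate.
\end{proof}

This second implementation uses extremely short steps and therefore depends on the function values being exact.

\subsection{Evaluation complexity and dependence on the dimension}

We can now count all the evaluations.

\begin{theorem}\label{thm:main}
Let $H$ be any majorant of $f$ with $\tr H\le\tau$. Algorithm~\ref{alg:main} stops at a point $x$ with $f(x)\le f(x_0)$ and $|\partial f|(x)\le\epsilon$. The number of expansions satisfies
\[
K\le\min\big\{n,\ 324\|H\|\Delta\epsilon^{-2},\ 18\sqrt{\tau\Delta}\,\epsilon^{-1}\big\},
\]
and the number of function evaluations is
\begin{equation}\label{eq:main}
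\OO\Big(n+nK+\frac{\tau\Delta}{\epsilon^2}\Big)=\OO\Big(n+n\min\Big\{\frac{\|H\|\Delta}{\epsilon^2},\ \frac{\sqrt{\tau\Delta}}\epsilon\Big\}+\frac{\tau\Delta}{\epsilon^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The bound on $K$ is Proposition~\ref{prop:outer} with $s=\epsilon/9$. At most $K+1$ sweeps end in an expansion or a certificate, and each costs at most $3n$. A sweep that ends in a block $\BB_j$ of \eqref{eq:blocks} costs, together with its trial, at most $3(2^{j+1}-1)+1\le6\cdot2^j$ evaluations.

An accepted trial lowers $f$ by at least $2^j\gamma$, so it costs at most $6/\gamma$ evaluations per unit of decrease. By Proposition~\ref{prop:outer}, the same holds for the line searches. As $f$ never increases, accepted trials and line searches cost at most $6\Delta/\gamma$ altogether.

Consider the rejected trials between one reset, at which $k\ge1$, and the next. Let $J=\lfloor\log_2k\rfloor$. Just before the $\nu$th rejection in block $j$, we have $2^{\nu-1}2^js^2/(4k)=s_j^2\le s^2$. Since $k<2^{J+1}$, it follows that $\nu\le J-j+3$. These rejected trials therefore cost at most
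\[
6\sum_{j=0}^J2^j(J-j+3)\le48\cdot2^J\le48K.
\]
By Proposition~\ref{prop:reorder}, there are at most $2K$ resets with $k\ge1$.

Including $f(x_0)$, the number of evaluations never exceeds
\[
1+3n(K+1)+96K^2+384\,\tau\Delta/s^2.
\]
This gives \eqref{eq:main} because $K\le n$. Every expansion or trial evaluates $f$, so the algorithm must stop. The squared thresholds of any sweep sum to at most $2s^2$, so the final certificate gives $|\partial f|(x)\le6\sqrt2\,s\le\epsilon$.
\end{proof}

The framework in~\cite{Zhang} takes neither the tolerance nor a curvature bound as input, and it has better rates for convex functions. Restarts give the same features here. Put
\[
\mathcal N(u)=n\min\{\|H\|u,\ \sqrt{\tau u}\}+\tau u.
\]

\begin{corollary}\label{cor:restart}
Suppose that $\tr H\le\tau$. Run Algorithm~\ref{alg:main} with tolerances $\epsilon_r=2^{-r}\epsilon_0$ for $r=0,1,\dots$, starting each run from the previous output. Let $0<\epsilon\le\epsilon_0$ and $\Lambda=1+\log_2(\epsilon_0/\epsilon)$. After the first run, the number of evaluations needed to reach a point with $|\partial f|\le\epsilon$ is
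\begin{enumerate}
\item $\OO(n\Lambda+\mathcal N(\Delta\epsilon^{-2}))$ in general;
\item $\OO(n\Lambda+\mathcal N(R\epsilon^{-1}))$ if $f$ is convex and every $x$ with $f(x)\le f(x_0)$ is within distance $R$ of a minimizer;
\item $\OO(\Lambda\,[n+\mathcal N(\mu^{-1})])$ if $f$ is $\mu$-strongly convex.
\end{enumerate}
If no bound on $\tr H$ is known, then for any guess $\tau_0>0$ the total cost obeys the same bounds with $\tau=\max\{\tau_0,\tr H\}$, up to a factor $\OO(1+\log^2(\tau/\tau_0))$.
\end{corollary}

\begin{proof}
A convex function with a majorant is differentiable. In the three cases, the gap at the start of run $r\ge1$ is thus at most $\Delta$, $2R\epsilon_r$, and $2\epsilon_r^2/\mu$, respectively. Apply Theorem~\ref{thm:main} and sum over $r\le\lceil\log_2(\epsilon_0/\epsilon)\rceil$, using $\sqrt2\,\mathcal N(u)\le\mathcal N(2u)\le2\mathcal N(u)$.

For the last claim, interleave copies $i=0,1,\dots$ of the scheme with parameters $2^i\tau_0$, letting copy $i$ make its $N$th evaluation at time $(i+1)^2N$. By that time all copies together have made at most $\frac{\pi^2}6(i+1)^2N$ evaluations. Consider the copy with $i=\lceil\log_2(\tau/\tau_0)\rceil$.
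\end{proof}

With $H=LI$ and $\tau=nL$, we have $\mathcal N(u)\le2nLu$, and we recover the three bounds of~\cite{Zhang}. When $\tau\ll nL$, the gain reaches a factor of order $nL/\tau$, which can be as large as $n$. For example, let $f$ be an average of losses $\varphi_i(\ip{a_i}x)$ that are bounded below, where $\|a_i\|\le1$ and each $\varphi_i(t)-t^2/2$ is concave. Truncated squared errors are of this form. The average of the matrices $a_ia_i^\top$ is a majorant of trace at most $1$, so Theorem~\ref{thm:main} gives $\OO(n+n\sqrt\Delta\,\epsilon^{-1}+\Delta\epsilon^{-2})$.

In the nonconvex case, bounds of order $n\epsilon^{-2}$ are also known for finite-difference quadratic regularization~\cite{Grapiglia} and for random-subspace trust-region methods~\cite{CR,CSS}, all for functions with a Lipschitz gradient. The analysis of deterministic direct search~\cite{Vicente} needs only \eqref{eq:upper}, but it gives the order $n^2\epsilon^{-2}$. Bounds governed by a trace are known for \emph{randomized} methods on smooth functions~\cite{Malladi,Yue,DPZero}, since a step along a Gaussian direction lowers $f$ by a multiple of $\|\nabla f\|^2/\tr H$ in expectation. Theorem~\ref{thm:main} attains the resulting bound $\OO(\tau\Delta\epsilon^{-2})$ deterministically once $\tau\Delta\epsilon^{-2}\ge n^2$. To our knowledge, no earlier deterministic algorithm does so without knowing $H$. For convex functions, accelerated methods improve on (b) and (c), and we claim no optimality there.

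\section{Optimality of the evaluation complexity}\label{sec:lower}

In this section, an algorithm is any deterministic rule that chooses each query in $\RR^n$ from the previous function values. We take $x_0=0$ and count the output as a query. An algorithm that has stopped is regarded as repeating its output.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<L\le\tau\le nL$ and $T=\tau\Delta\epsilon^{-2}$, and suppose that $L\Delta\epsilon^{-2}\ge C$ and $n\ge C\log T$. For every algorithm, there is a function $f$ with $f(0)-f_*\le\Delta$ and a majorant $H$ satisfying $\|H\|\le L$ and $\tr H\le\tau$, such that $|\partial f|>\epsilon$ at each of the first
\[
c\,\big(n\min\{L\Delta\epsilon^{-2},\sqrt T\}+T\big)
\]
queries.
\end{theorem}

Thus \eqref{eq:main} is the exact order of the deterministic complexity, jointly in all five parameters. If only the trace is constrained, so that $L=\tau$, this order is $n\sqrt T+T$.

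\subsection{Remarks on earlier lower bounds}

Xia and Yuan~\cite{XY} prove that $\Omega(nL\Delta\epsilon^{-2})$ exact values are necessary in high dimension, even with randomization. Hence Zhang's bound cannot be improved in terms of $n$, $L$, $\Delta$, and $\epsilon$ alone in that regime. The work closest to ours is by Peng, Tang, and Jia~\cite{PTJ}, who prove lower bounds on the price of determinism when the curvature has a small trace. Ou~\cite{Ou} shows that $\epsilon^{-2}$ queries are necessary, up to logarithmic factors, in every fixed dimension at least six. This already accounts for the term $T$ up to such factors.

We prove Theorem~\ref{thm:lower} in order to match Theorem~\ref{thm:main} on its own function class, and we claim no priority where it overlaps these works. The proof uses resisting oracles~\cite{NY} and chains of hidden directions in the spirit of Carmon et al.~\cite{Carmon}. Recursively nested hard instances also appear in~\cite{XY}.

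\subsection{Two families of hard functions}

Both constructions rely on one fact. If finitely many functions $F_j$ have the majorant $H$, then so does $F=\min_jF_j$. Moreover, \eqref{eq:upper} shows that $|\partial F|(x)\ge|\partial F_j|(x)$ whenever $F_j$ is \emph{active} at $x$, meaning that $F_j(x)=F(x)$.

\subsubsection{The cost of discovering a subspace}

\begin{lemma}\label{lem:hard1}
There is an absolute constant $C_0$ such that the following holds for $n\ge16$ and integers $1\le k\le n/4$. For every algorithm, there are an orthogonal projection $P$ of rank $k$ and a function $F$ with majorant $C_0P$ such that $F(0)-\inf F\le k$ and $|\partial F|\ge1/50$ at the first $k\lfloor n/8\rfloor$ queries.
\end{lemma}

\begin{proof}
Let $\phi(t)=\dist(t,\frac12+\mathbb Z)^2\in[0,\frac14]$ and $\psi=7500\phi-1$. The function $\phi(t)-t^2$ is concave, and $|\partial\phi|=2\sqrt\phi$. For orthonormal vectors $u_1,\dots,u_k$ to be chosen, write $\xi_i=\ip{u_i}x$ and define
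\[
F_j(x)=\sum_{i\le j}\phi(\xi_i)+\sum_{i<j}\psi(\xi_i),\qquad F=\min_{1\le j\le k}F_j.
\]
Then $15002\sum_iu_iu_i^\top$ is a majorant, $F(0)\le\frac14$, and $F\ge1-k$. Also,
\begin{equation}\label{eq:chain}
F_{j+1}(x)-F_j(x)=\psi(\xi_j)+\phi(\xi_{j+1}).
\end{equation}
If $F_j$ is active at $x$, then $|\partial F|(x)\ge2\sqrt{\phi(\xi_j)}$. If in addition $j<k$, then \eqref{eq:chain} gives $\psi(\xi_j)\ge-\frac14$, so that $\phi(\xi_j)\ge10^{-4}$ and $|\partial F|(x)\ge1/50$.

Divide the queries into $k$ stages of $M=\lfloor n/8\rfloor$ each. Answer a query $x$ of stage $j$ by $\min_{i\le j}F_i(x)$, computed with $\xi_j=0$, and give it the credit $\sigma(x)=0$. At the end of stage $j$, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all queries whose credit is below $1$. Then add $\psi(\ip{u_j}x)$ to the credit of every query $x$ made so far.

Credits stay nonnegative because $\psi\ge-1$ and $\psi(0)>0$. A query $x$ of stage $j$ has $\xi_j=0$, and \eqref{eq:chain} gives
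\[
F_l(x)-F_j(x)\ge\sum_{i=j}^{l-1}\psi(\xi_i)\ge0\quad\text{for all }l>j.
\]
Hence the answer equals $F(x)$, and some $F_i$ with $i\le j$ is active at $x$. Either $i<k$, or $i=j=k$ and $\phi(\xi_k)=\frac14$. In both cases $|\partial F|(x)\ge1/50$.

It remains to show that the vectors $u_j$ exist. We choose them so that $\Psi=\sum_x2^{-\sigma(x)}$, summed over the queries made so far, is at most $M$ after each stage. Just before $u_j$ is chosen we then have $\Psi\le2M$, so at most $4M\le n/2$ queries have credit below $1$. The admissible vectors thus form the unit sphere of a subspace of dimension at least $n/4\ge4$.

Let $u$ be uniform on this sphere. For any $x$, the variable $\ip ux$ either vanishes or has an even density that is nonincreasing on $[0,\infty)$. In the latter case it is a mixture of uniform variables on intervals $[-r,r]$. It therefore lies within $1/50$ of $\frac12+\mathbb Z$ with probability at most $4/50$. Outside this event, $\psi(\ip ux)\ge2$. Hence
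\[
\mathbb E\,2^{-\psi(\ip ux)}\le2\cdot\tfrac4{50}+\tfrac14<\tfrac12,
\]
and some admissible $u_j$ reduces $\Psi$ to at most $M$.
\end{proof}

\subsubsection{The cost of a long descent}

\begin{lemma}\label{lem:hard2}
There is an absolute constant $C_0$ such that the following holds for $n\ge C_0$ and integers $1\le J\le n/20$. For every algorithm, there is a function $F$ with majorant $C_0I$ such that $F(0)-\inf F\le C_02^J$ and $|\partial F|>1/2$ at the first $2^{J-2}\lfloor n/2\rfloor$ queries.
\end{lemma}

\begin{proof}
Let $M=\lfloor n/2\rfloor$, let $\beta$ be a large absolute constant, and set
\[
b_j=2^j\beta,\qquad R_j=b_j^{2/3},\qquad\delta_j=b_j^{-1/6},\qquad W_j=3b_j^{5/6},\qquad m_j=\Big\lceil6+\frac{6\log_2M}{j+1}\Big\rceil,
\]
\[
E_0=2\beta+2,\quad E_{j+1}=2E_j+2R_j+2,\qquad V_0=\beta,\quad V_{j+1}=2V_j-W_j-1.
\]
Divide the recursions by $2^{j+1}$ and sum the resulting geometric series. For large $\beta$ and all $j$, this gives
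\[
W_j\le b_j/2\le V_j\le b_j\le E_j\le3b_j.
\]
We take $n$ so large that $M\ge\beta$. Let $n_0=M+1$ and $n_{j+1}=n_j+m_j$. Then $n_J\le M+1+7J+6(1+\ln J)\log_2M\le n$ for large $n$, so it suffices to construct $F$ on $\RR^{n_J}$.

\emph{The functions.} Let $\omega(z)=\sqrt{1+\|z\|^2}-1$. It is $1$-Lipschitz, has the majorant $I$, and satisfies $0\le\omega(z)\le\min\{\|z\|,\|z\|^2/2\}$. If $\|\nabla\omega(z)\|\le\frac12$, then $\|z\|^2\le\frac43\|\nabla\omega(z)\|^2\le\frac13$.

Let $\FF_0$ consist of the functions $\omega(\cdot-u)$ on $\RR^{n_0}$ with $\|u\|=\beta+1$. Let $\FF_{j+1}$ consist of the functions $F=\min\{G_1,G_2,G_3\}$ of $(x,z)\in\RR^{n_j}\times\RR^{m_j}$, where
\begin{align*}
G_1&=F'(x)+\omega(z)+E_j+R_j+2,\\
G_2&=(1+\delta_j)F'(x)+\omega(z-p)+E_j+1,\\
G_3&=F''(x)+\|z-p\|^2,
\end{align*}
with $F',F''\in\FF_j$ and $\|p\|\le R_j$. All these functions are nonnegative. Those in $\FF_j$ have the majorant $2\prod_{i<j}(1+\delta_i)I$, and the product is bounded by an absolute constant. We prove the following by induction on $j$.
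\begin{enumerate}
\item $F(0)\le E_j$ and $|F-\tilde F|\le E_j$ for all $F,\tilde F\in\FF_j$.
\item If $F\in\FF_j$, then $F\le|\partial F|^2$ at every point where $|\partial F|\le\frac12$.
\item For every algorithm on $\RR^{n_j}$, there is $F\in\FF_j$ whose value at the $i$th query is at least $V_j-i\beta/M$ for all $i\ge1$.
\end{enumerate}

\emph{The base case.} Claims (a) and (b) follow from the properties of $\omega$. For (c), answer each of the first $M$ queries $x$ by $\sqrt{1+\|x\|^2+(\beta+1)^2}-1\ge\beta$, and then take $u$ orthogonal to these queries. For $i>M$ the claim follows from $F\ge0$.

\emph{The step for (a).} We have $F(0)\le G_1(0)\le E_{j+1}$. By the induction hypothesis, each of the three pieces of any $\tilde F\in\FF_{j+1}$ is at least $F'(x)-E_j+\omega(z)-R_j$. Hence $F-\tilde F\le G_1-\tilde F\le E_{j+1}$, and the roles of $F$ and $\tilde F$ can be exchanged.

\emph{The step for (b).} Suppose that $|\partial F|(x,z)\le\frac12$. If $G_1$ were active, then $F'(x)\le\frac14$, and so $G_2-G_1\le\delta_j/4-1<0$. If $G_2$ were active, then $\|z-p\|^2\le\frac13$, and so $G_3\le F'(x)+E_j+\frac13<G_2$. Both are contradictions. Thus $G_3$ is active, and
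\[
F(x,z)=F''(x)+\|z-p\|^2\le|\partial F''|(x)^2+4\|z-p\|^2\le|\partial F|(x,z)^2.
\]

\emph{The step for (c).} We first observe that
\begin{equation}\label{eq:hidden}
F(x,z)=G_1(x,z)\quad\text{if }F'(x)\ge W_j\text{ and }\|z-p\|\ge3\sqrt{b_j}.
\end{equation}
Indeed, at such a point,
\[
G_2-G_1\ge\delta_jW_j-2R_j-1\ge0,\qquad G_3-G_1\ge\|z-p\|^2-\|z-p\|-E_{j+1}\ge0.
\]

Take an algorithm on $\RR^{n_{j+1}}$. If we answer its queries $(x^i,z^i)$ by $G_1$, it becomes an algorithm that queries $F'$ at the points $x^i$. Choose $F'$ for this algorithm by the induction hypothesis, and let $N=\lfloor(V_j-W_j)M/\beta\rfloor\le2^jM$. Then $F'(x^i)\ge W_j$ for $i\le N$. For large $\beta$,
\[
\Big(\frac{R_j}{3\sqrt{b_j}}\Big)^{m_j}\ge2^{(j+1)m_j/6}>2^jM.
\]
A comparison of volumes therefore gives a point $p$ with $\|p\|\le R_j$ and $\|z^i-p\|\ge3\sqrt{b_j}$ for all $i\le N$. By \eqref{eq:hidden}, the first $N$ answers are the true values of $F$, whatever $F''$ is. The $i$th of them is at least $V_j-i\beta/M+E_j\ge V_{j+1}-i\beta/M$.

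With $F'$, $p$, and these answers fixed, the rest of the run on $F$ is an algorithm that queries $F''$. Choose $F''$ for it by the induction hypothesis. Since $N\beta/M\ge V_j-W_j-1$, for $i>N$ we obtain
\[
F(x^i,z^i)\ge\min\{E_j,F''(x^i)\}\ge V_j-(i-N)\beta/M\ge V_{j+1}-i\beta/M.
\]
This completes the induction.

Finally, take $F\in\FF_J$ from (c). Its gap is at most $3b_J$ by (a). At each of the first $2^{J-2}M$ queries its value is at least $b_J/4>\frac14$, so $|\partial F|>\frac12$ there by (b).
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0\ge1$ be valid in both lemmas, and let $\alpha=51\epsilon$. Given $\lambda>0$, consider
\[
f(x)=\frac{C_0\alpha^2}\lambda\,F\Big(\frac{\lambda x}{C_0\alpha}\Big).
\]
An algorithm for $f$ induces one for $F$. The scaling turns a majorant $C_0P$ into $\lambda P$, multiplies $|\partial F|$ by $\alpha$, and multiplies the gap by $C_0\alpha^2/\lambda$. Below, $c_0\le\frac14$ is a sufficiently small absolute constant, and $C$ is chosen large after $c_0$.

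If $T\le n^2$, use Lemma~\ref{lem:hard1} with
\[
k=\big\lfloor c_0\min\{L\Delta\epsilon^{-2},\sqrt T\}\big\rfloor,\qquad\lambda=\min\{L,\tau/k\}.
\]
Then $1\le k\le n/4$, and the majorant $\lambda P$ has norm at most $L$ and trace at most $\tau$. The gap is at most $C_0\alpha^2\max\{k/L,k^2/\tau\}\le\Delta$. We obtain $k\lfloor n/8\rfloor$ queries with $|\partial f|>\epsilon$. This suffices, because $T\le n\min\{L\Delta\epsilon^{-2},\sqrt T\}$ in the present case.

If $T>n^2$, use Lemma~\ref{lem:hard2} with $\lambda=\tau/n\le L$ and $J=\lfloor\log_2(c_0T/n)\rfloor$. The hypotheses give $1\le J\le n/20$, and the gap is at most $C_0^2\alpha^22^Jn/\tau\le\Delta$. We obtain a constant multiple of $T$ queries with $|\partial f|>\epsilon$. This suffices, because now $n\sqrt T<T$.
\end{proof}

The hard functions have kinks, but these can be removed. Let $z_i$ be the distinct images under $P$ of the origin and of the queries counted above, with $P=I$ in the second case. Let $g_i\in\partial f(z_i)$ have maximal norm, and define
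\[
\bar f(x)=\min_i\big\{f(z_i)+\ip{g_i}{Px-z_i}+\lambda\|Px-z_i\|^2\big\}.
\]
By \eqref{eq:upper}, $\bar f\ge f$, and only the $i$th term is active when $Px$ is near $z_i$. The function $\bar f(x)-\lambda\|Px\|^2$ is concave and piecewise affine. Mollify it with a symmetric kernel of sufficiently small support, and add $\lambda\|Px\|^2$ back. The result is infinitely differentiable, has a Lipschitz gradient and the majorant $2\lambda P$, and gives the same values and stationarity measures at the queries. Its gap exceeds that of $f$ by an arbitrarily small amount at most.

After an adjustment of the constants, Theorem~\ref{thm:lower} therefore holds for functions satisfying the smoothness assumption of~\cite{Zhang}. Their negative curvature may be large and depends on the algorithm. We leave open whether the term $n\sqrt T$ remains necessary when the Hessian is also bounded below by $-H$.

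\end{document}
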